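# A Short Proof of the Finite-Step Lyapunov Criterion for Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the finite-step stochastic Lyapunov criterion of Qin, Cao and Anderson. The criterion concerns a continuous, nonnegative, radially unbounded function that, inside a sublevel set, does not increase in conditional expectation over one step and has a prescribed decrease over $T$ steps. We obtain the whole criterion from two telescoping inequalities for one sequence of numbers, without citing any martingale theorem. Under a geometric decrease, the same computation gives the exponential rate as an upper bound. An example shows that the probability bound is sharp even for invariant sublevel sets. As an application, we treat products of random stochastic matrices whose positive entries are bounded away from zero and whose conditional scrambling probabilities have a divergent sum.

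## I. Introduction

Lyapunov functions are a basic tool for proving that a randomly perturbed system converges. In Kushner's theory [2], [3], the state is a Markov process and the expected decrease is checked one step at a time. It is often easier to find a function that decreases only over a longer window. This idea has been developed for deterministic systems [4], [5] and for the recurrence of Markov chains [6], [7].

Qin, Cao and Anderson [1] gave a criterion of this kind that is local and needs no Markov property. Their main theorem [1, Th. 1] states that a solution starting in $\{V<\lambda\}$ approaches the zero set of the decrease function with probability at least $1-V(x_0)/\lambda$. The difficulty is that a path may leave this set and return within one window.

The proof in [1], which is the only one known to us, imports Kushner's bound on the exit probability. It then constructs an auxiliary state process, altered $T$ steps *before* the exit, and sums the decrease along that process. The exponential version [1, Th. 2] uses a second auxiliary process and the supermartingale convergence theorem. The Robbins–Siegmund lemma [8] would be a natural alternative, but it also rests on martingale convergence and leaves the localization to be done.

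We instead take the expectation of $V(x_k)$ over the paths that have not yet exceeded a level $\mu<\lambda$. Since $V\ge0$, discarding paths preserves a decrease over a window of any length. The one-step differences of the resulting numbers bound the exit probability, and their $T$-step differences bound the total decrease. Neither an auxiliary state process nor an imported exit bound is needed. The only probabilistic tools are the basic rules of conditional expectation and monotone convergence. The argument also avoids two steps of the original proof that fail as written (Remark 1 and Example 1).

The ingredients are classical. Summing the $T$-step decrease is already the plan of [1]. Discarding paths at a hitting time is familiar from proofs of Foster's criterion [9], [10]. The exit bound, which we reprove, is due to Ville [11] and Kushner [3]. Our contribution is to combine them into a short and complete proof of the criterion.

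Section II proves the criterion and its exponential version. Section III applies the same summation to products of stochastic matrices, and Section IV concludes. All statements about [1] refer to its arXiv version.

*Notation:* $\mathbb N_0$ is the set of nonnegative integers, $\|\cdot\|$ is a norm on $\mathbb R^n$, and $\mathbf 1$ is the all-ones vector. The indicator of an event $B$ is $\mathbb I_B$, and $\mathbb E[X;B]:=\mathbb E[X\,\mathbb I_B]$. A class $\mathcal K$ function is continuous, strictly increasing and zero at zero. For a set $\mathcal D$, we write $x_k\to\mathcal D$ when $\operatorname{dist}(x_k,\mathcal D)\to0$. Inequalities between random variables hold almost surely (a.s.).

## II. The Finite-Step Lyapunov Criterion

We study the system

$$x_{k+1}=f(x_k,y_{k+1}),\qquad k\in\mathbb N_0, \tag{1}$$

where $f$ is measurable, $\{y_k\}$ is an arbitrary stochastic process, and $x_0\in\mathbb R^n$ is constant. Let $\mathcal F_0$ be trivial and $\mathcal F_k:=\sigma(y_1,\dots,y_k)$. The proofs use (1) only through the fact that $x_k$ is $\mathcal F_k$-measurable.

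**Definition 1.** The origin of (1) is

1. *stable in probability* if $\lim_{x_0\to0}\Pr[\sup_k\|x_k\|>\varepsilon]=0$ for every $\varepsilon>0$;
2. *asymptotically stable in probability* if, in addition, $\lim_{x_0\to0}\Pr[x_k\to0]=1$;
3. *exponentially stable in probability* if $\lim_{x_0\to0}\Pr[\beta^kx_k\to0]=1$ for some constant $\beta>1$.

**Assumption 1.** The function $V:\mathbb R^n\to[0,\infty)$ is continuous and radially unbounded, and $\mathcal Q_\lambda:=\{x:V(x)<\lambda\}$ for some $\lambda>0$. The function $\varphi:\mathbb R^n\to\mathbb R$ is continuous and is nonnegative on $\mathcal Q_\lambda$. There is an integer $T\ge1$ such that, for all $x_0\in\mathcal Q_\lambda$ and $k\in\mathbb N_0$, on the event $\{x_k\in\mathcal Q_\lambda\}$,

a) $\mathbb E[V(x_{k+1})\mid\mathcal F_k]\le V(x_k)$;

b) $\mathbb E[V(x_{k+T})\mid\mathcal F_k]\le V(x_k)-\varphi(x_k)$.

These are the hypotheses of [1, Th. 1], except that b) is not required outside $\mathcal Q_\lambda$.

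**Theorem 1** ([1, Th. 1]). *Under Assumption 1, the following hold.*

*i) For every $x_0\in\mathcal Q_\lambda$, the solution converges to $\mathcal D_1:=\{x\in\mathcal Q_\lambda:\varphi(x)=0\}$ with probability at least $1-V(x_0)/\lambda$.*

*ii) If also $\varphi$ is positive definite on $\mathcal Q_\lambda$ and $h_1(\|x\|)\le V(x)\le h_2(\|x\|)$ for class $\mathcal K$ functions $h_1,h_2$, then the origin is asymptotically stable in probability.*

*Proof.* Write $V_k:=V(x_k)$, fix $\mu\in(V_0,\lambda)$, and put

$$A_k:=\Big\{\max_{j\le k}V_j\le\mu\Big\},\qquad A:=\bigcap_kA_k,\qquad u_k:=\mathbb E[V_k;A_k]\in[0,\mu].$$

Integrating a) and b) over $A_k\in\mathcal F_k$ gives the left inequalities in

$$u_k\ \ge\ \mathbb E[V_{k+1};A_k]\ \ge\ u_{k+1}+\mu\Pr[A_k\setminus A_{k+1}], \tag{2}$$

$$u_k-\mathbb E[\varphi(x_k);A_k]\ \ge\ \mathbb E[V_{k+T};A_k]\ \ge\ u_{k+T}. \tag{3}$$

The right ones hold because the events $A_k$ decrease, $V\ge0$, and $V_{k+1}>\mu$ on $A_k\setminus A_{k+1}$. Now sum over $k$. Since $A_0$ is the whole sample space and $\varphi(x_k)\ge0$ on $A_k\supseteq A$, we get

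$$\Pr[A^c]\le V_0/\mu, \tag{4}$$

$$\mathbb E\Big[\sum_{k\ge0}\varphi(x_k);A\Big]\le u_0+\dots+u_{T-1}<\infty. \tag{5}$$

Thus, for almost every path in $A$, we have $\varphi(x_k)\to0$ while $x_k$ stays in the compact set $\{V\le\mu\}\subset\mathcal Q_\lambda$. Every limit point of such a path lies in $\mathcal D_1$, so $x_k\to\mathcal D_1$. By (4), $\Pr[x_k\to\mathcal D_1]\ge1-V_0/\mu$. Letting $\mu\uparrow\lambda$ proves i).

In ii), $\mathcal D_1=\{0\}$ and $V_0\le h_2(\|x_0\|)\to0$ as $x_0\to0$. Hence $\Pr[x_k\to0]\to1$ by i). Given $\varepsilon>0$, fix $0<\mu<\min\{\lambda,h_1(\varepsilon)\}$. For small $x_0$ we have $V_0<\mu$, and $\|x_k\|<\varepsilon$ for all $k$ on $A$. So (4) gives $\Pr[\sup_k\|x_k\|>\varepsilon]\le V_0/\mu\to0$. ∎

**Remark 1.** The auxiliary process $\tilde z_k$ of [1] follows $x_k$ and then, $T$ steps before the first exit from $\mathcal Q_\lambda$, jumps to a point where $V>\lambda$. It need not be adapted, and the decrease claimed for it in [1, eq. (5)] can fail. Take $x_{k+1}=y_{k+1}x_k$ with independent $y_k$ uniform on $\{0,2\}$, and let $V(x)=|x|$, $\varphi=0$, $\lambda=T=1$ and $x_0=1/4$. An exit occurs at time $2$ with probability $1/4$, and otherwise never. Hence $\mathbb EV(\tilde z_1)>1/4=\mathbb EV(\tilde z_0)$. Inequality (3) replaces this construction.

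The exponential criterion follows from a second use of the bound (4).

**Theorem 2** (cf. [1, Th. 2]). *Let Assumption 1 hold with $\varphi=\alpha V$, where $0<\alpha<1$, and put $\gamma:=(1-\alpha)^{-1/T}$.*

*i) For every $x_0\in\mathcal Q_\lambda$, with probability at least $1-V(x_0)/\lambda$,*

$$\sup_k\gamma^kV(x_k)<\infty\quad\text{and}\quad x_k\to\mathcal D_2:=\{x:V(x)=0\}.$$

*ii) If also $c_1\|x\|^a\le V(x)\le c_2\|x\|^a$ for some $c_1,c_2,a>0$, then the origin is exponentially stable in probability.*

*Proof.* Keep the notation above and let $Z_k:=\gamma^kV_k\mathbb I_{A_k}$, so that $0\le Z_k\le\gamma^k\mu$. From b) and $A_{k+T}\subseteq A_k$,

$$\mathbb E[Z_{k+T}\mid\mathcal F_k]\le Z_k. \tag{6}$$

As in the deterministic theory [5], we sum over one window:

$$S_k:=\mathbb E[Z_k+\dots+Z_{k+T-1}\mid\mathcal F_k]\ \ge\ Z_k.$$

Then $S_0$ is a finite constant and

$$\mathbb E[S_{k+1}\mid\mathcal F_k]-S_k=\mathbb E[Z_{k+T}\mid\mathcal F_k]-Z_k\le0.$$

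The derivation of (4) used only that $V_k$ is nonnegative and adapted, starts at a constant, and satisfies a). Applied to $S_k$, it gives $\Pr[\sup_kS_k>c]\le S_0/c$ for every $c>S_0$. Hence $\sup_kZ_k<\infty$ a.s.

On $A$ we have $Z_k=\gamma^kV_k$, and we have already shown that $x_k\to\mathcal D_1=\mathcal D_2$ a.s. on $A$. Using (4) and letting $\mu\uparrow\lambda$ proves i).

For ii), fix $1<\beta<\gamma^{1/a}$. On the event in i),

$$c_1(\beta^k\|x_k\|)^a\le(\beta^a/\gamma)^k\,\gamma^kV_k\to0.$$

This event has probability at least $1-c_2\|x_0\|^a/\lambda$, which tends to $1$ as $x_0\to0$. ∎

**Remark 2.** Theorem 2 states the rate $(1-\alpha)^{1/T}$ as an upper bound, which is how the proof in [1] treats it. It implies $\rho^kV(x_k)\to0$ for every $1<\rho<\gamma$. Read literally, [1, Def. 1] would also require $\gamma^kV(x_k)$ to have a limit, and this is false in general. The deterministic map $(p,q)\mapsto(q/4,p)$ satisfies the hypotheses with $V=\|\cdot\|_\infty$, $\lambda=T=2$ and $\alpha=3/4$. From $x_0=(1,0)$, the sequence $\gamma^kV(x_k)$ alternates between $1$ and $2$.

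**Remark 3.** Radial unboundedness was used only for compactness. It can be dropped if the solutions stay in a compact set $\mathbb D$, with $\mathcal Q_\lambda$, $\mathcal D_1$ and $\mathcal D_2$ intersected with $\mathbb D$. This gives parts i) and ii) of [1, Cor. 3].

When no path leaves $\mathcal Q_\lambda$, there is nothing to discard.

**Corollary 1.** *Let Assumption 1 hold, let $\mathcal Q_\lambda$ be positively invariant, and let $x_0\in\mathcal Q_\lambda$. Then $x_k$ converges a.s. to the zero set of $\varphi$ in the closure of $\mathcal Q_\lambda$. If $\varphi=\alpha V$ as in Theorem 2, then $\sup_k\gamma^kV(x_k)<\infty$ a.s.*

*Proof.* Replace every $A_k$ by the whole sample space. Then $V_k<\lambda$, and (3), (5) and (6) remain valid. Since the closure of $\mathcal Q_\lambda$ is compact, the conclusions follow from (5) and (6) as before. ∎

The second assertion gives [1, Cor. 2]. The closure in the first cannot be omitted, as the next example shows.

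*Example 1.* Fix $s>1$, let the $y_k$ be independent and uniform on $(0,1)$, and define on $\mathbb R$

$$f(x,y)=\begin{cases}|x|^{1/2},& y<|x|^{s/2},\\ 0,&\text{otherwise.}\end{cases}$$

Take $V(x)=|x|$, $\lambda=T=1$ and $\varphi(x)=|x|-|x|^{(1+s)/2}$. Inequality b) holds at every state. The set $\mathcal Q_1=(-1,1)$ is positively invariant and $\varphi$ is positive definite on it. So Assumption 1 holds and $\mathcal D_1=\{0\}$.

From $x_0\in(0,1)$, either the path is absorbed at $0$, or $x_k=x_0^{2^{-k}}$ for all $k$ and $x_k\to1$. The second case has probability $\prod_{k\ge0}x_0^{s2^{-k-1}}=x_0^s$. Hence

$$\Pr[x_k\to\mathcal D_1]=1-x_0^s.$$

Letting $s\downarrow1$ shows that the bound in Theorem 1 is sharp.

The example also shows that staying in $\mathcal Q_\lambda$ with $\varphi(x_k)\to0$ does not force $x_k\to\mathcal D_1$. The proof of [1, Th. 1] makes this inference, and we avoid it by working at a level $\mu<\lambda$. For the same reason, the almost sure convergence to $\mathcal D_1$ asserted in [1, Cor. 1 and Cor. 3 iii)] is false as stated. □

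## III. Products of Random Stochastic Matrices

Let $\{W(k)\}_{k\ge1}$ be random $n\times n$ row-stochastic matrices whose positive entries are at least a constant $\delta>0$. Put $\mathcal F_k:=\sigma(W(1),\dots,W(k))$ and $W(l,k):=W(l)\cdots W(k+1)$. Fix an integer $h\ge1$. Let $B_k$ be the event that $W(k+h,k)$ is *scrambling*, meaning that any two of its rows have positive entries in a common column.

The principal application in [1] is its Theorem 3. It asserts that $W(k,0)$ converges a.s. to a rank-one matrix if $\Pr[B_k]>0$ and $\sum_i\Pr[B_{k+ih}]=\infty$ for all $k$. This is false for dependent sequences. Let $n\ge2$, and let one fair coin decide whether all the $W(k)$ equal $I$ or all equal $\mathbf 1\mathbf 1^\top/n$. Then $\Pr[B_k]=1/2$ for every $k$, yet with probability $1/2$ the product is always $I$.

The statement becomes true with the conditional probabilities $p_k:=\Pr[B_k\mid\mathcal F_k]$.

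**Theorem 3.** *Suppose the positive entries of all $W(k)$ are at least $\delta>0$. Almost surely on the event $\{\sum_kp_k=\infty\}$, the product $W(k,0)$ converges to a matrix $\mathbf 1\xi^\top$ with $\xi^\top\mathbf 1=1$. In particular, this convergence holds a.s. if the $W(k)$ are independent and $\sum_k\Pr[B_k]=\infty$.*

*Proof.* Fix $x_0$ and put $x_k:=W(k,0)x_0$. The largest entry $M_k$ of $x_k$ is nonincreasing in $k$, and the smallest entry $m_k$ is nondecreasing. Let $v_k:=M_k-m_k$.

On $B_k$, any two rows $i,j$ of $W(k+h,k)$ have entries at least $\delta^h$ in a common column $l$. Therefore

$$(x_{k+h})_i\le\delta^h(x_k)_l+(1-\delta^h)M_k,\qquad (x_{k+h})_j\ge\delta^h(x_k)_l+(1-\delta^h)m_k.$$

It follows that $v_{k+h}\le v_k-\delta^hv_k\mathbb I_{B_k}$. Since $v_k$ is $\mathcal F_k$-measurable,

$$\delta^h\,\mathbb E[p_kv_k]\le\mathbb Ev_k-\mathbb Ev_{k+h}.$$

Summing as in (5) gives $\mathbb E\sum_kp_kv_k\le hv_0/\delta^h$, so $\sum_kp_kv_k<\infty$ a.s. As $v_k$ is nonincreasing, it tends to $0$ a.s. on $\{\sum_kp_k=\infty\}$. There $M_k$ and $m_k$ have a common limit, so $x_k$ converges to a multiple of $\mathbf 1$.

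Taking for $x_0$ each of the $n$ coordinate vectors shows that $W(k,0)\to\mathbf 1\xi^\top$. The limit is stochastic, so $\xi^\top\mathbf 1=1$. Finally, for independent matrices, $p_k=\Pr[B_k]$. ∎

**Remark 4.** The contraction property of scrambling matrices is classical [12]. Theorem 3 can also be deduced from it and Lévy's conditional Borel–Cantelli lemma, so we do not claim the statement as new.

## IV. Concluding Remarks

The finite-step criterion of [1] follows from summing (2) and (3). The two hypotheses have separate roles: the one-step condition bounds the probability of exceeding a level $\mu<\lambda$, and the $T$-step condition forces the remaining paths to converge. Reusing the first summation gives the exponential bound. Reusing the second gives the convergence of matrix products under a conditional scrambling hypothesis.

## References

[1] Y. Qin, M. Cao, and B. D. O. Anderson, "Lyapunov criterion for stochastic systems and its applications in distributed computation," arXiv:1902.04332, 2019.

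[2] H. J. Kushner, "On the stability of stochastic dynamical systems," *Proc. Natl. Acad. Sci. USA*, vol. 53, 1965.

[3] H. J. Kushner, *Introduction to Stochastic Control*. Holt, Rinehart and Winston, 1971.

[4] D. Aeyels and J. Peuteman, "A new asymptotic stability criterion for nonlinear time-variant differential equations," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[5] R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth, "An alternative converse Lyapunov theorem for discrete-time systems," *Syst. Control Lett.*, vol. 70, 2014.

[6] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, vol. 4, 1994.

[7] S. Yüksel and S. P. Meyn, "Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels," *IEEE Trans. Autom. Control*, vol. 58, 2013; arXiv:1010.4820.

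[8] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

[9] F. G. Foster, "On the stochastic matrices associated with certain queuing processes," *Ann. Math. Statist.*, vol. 24, 1953.

[10] P. Brémaud, *Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues*. Springer, 1999.

[11] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[12] J. Hajnal, "Weak ergodicity in non-homogeneous Markov chains," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.
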